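# Training-Free Guidance Needs Many Passes: An Exponential Separation between Optimal Control and Annealed Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Most training-free guidance methods sweep a pre-trained flow or diffusion model once, from noise to data. Optimal-control methods such as OC-Flow sweep it many times. We prove that these extra passes cannot in general be replaced by more steps, more particles or a better guidance term. For every $K$ we construct a linear inverse problem in dimension $d$, with the signal drawn from the prior, that OC-Flow solves in $4K+1$ iterations. Every algorithm limited to $K$ passes has constant relative error unless it makes $e^{\Omega(d/K)}$ model queries. The bound is unconditional and holds even if queries return exact samples from the denoising posterior. The hierarchy is strict: $K+1$ passes can be exponentially more powerful than $K$. More generally, some inverse problem forces any prescribed sequence of noise levels. Conversely, if the velocity field is $L$-Lipschitz, one noise level can simulate all earlier ones with overhead polynomial in $d$ and $e^L$.

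## 1 Introduction and related work

A pre-trained flow matching model (Lipman et al., 2023) can serve as a prior for tasks on which it was never trained. A guidance algorithm queries the model at points and noise levels of its choice, and combines the answers with a reward or a measurement.

There are two main lines of work. The first lowers the noise level once. It includes DPS (Chung et al., 2023), ΠGDM (Song et al., 2023), annealed Langevin dynamics (Jalal et al., 2021) and sequential Monte Carlo (Wu et al., 2023). The second repeatedly solves the whole ODE and differentiates through it. It includes FlowGrad (Liu et al., 2023), D-Flow (Ben-Hamu et al., 2024) and OC-Flow (Wang et al., 2025). Wang et al. motivate OC-Flow by the better empirical results of this second line, and name its higher cost as a limitation. We ask whether some single-pass method, known or not, could always do as well.

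Existing lower bounds do not answer this question. Gupta et al. (2024), Bruna and Han (2024) and Moitra et al. (2026) give problems that are hard for *all* efficient algorithms, under complexity assumptions. Xu et al. (2026) and Dandapanthula and Boffi (2026) analyze the failure of particular guidance formulas. Huang et al. (2026) derive single-trajectory guidance as a greedy approximation to optimal control. The closest work is that of Xun and Price (2026), who show that unconditional sampling needs $\widetilde\Omega(\sqrt d)$ distinct noise levels. Their bound concerns the *number* of levels, whereas ours concerns the *order* in which they are visited.

Our contributions are as follows.

1. We prove an **exponential separation** between OC-Flow and all single-pass guidance algorithms. On our problems, the number of passes used by OC-Flow is **optimal up to a constant factor** among algorithms with subexponentially many queries (Theorems 3 and 4).
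2. We prove a **strict pass hierarchy**. Each additional pass can reduce the number of queries exponentially (Theorem 4).
3. We show that **any noise schedule can be forced**, with each level determined up to a factor $O(\sqrt{\log d})$ (Theorem 2).
4. We show that **extra passes give only a polynomial advantage** when the velocity field has Lipschitz constant $O(\log d)$ (Proposition 5).

Our construction uses three earlier ideas. Priors built on the graph of a function, with fine periodic structure that Gaussian noise erases, appear in Gupta et al. (2024). Windows of informative noise levels, analyzed by coupling with an uninformative oracle, appear in Xun and Price (2026). Chaining table lookups to force many rounds is pointer chasing (Nisan and Wigderson, 1993). The new ingredients are a prior whose *exact* posteriors reveal a specified table entry only inside a prescribed window, and a proof that unmodified OC-Flow follows the resulting chain.

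## 2 Preliminaries and Perspectives about Guidance

Throughout, $m$ is a sufficiently large integer and all implicit constants are absolute.

**Euclidean flow matching.** Let $X_t=(1-t)X_0+tY$, where $X_0\sim N(0,I_d)$ and $Y\sim p$ are independent. The noise level at time $t\in[0,1)$ is $\sigma=(1-t)/t$. The denoising posterior is
$$\pi_{t,x}(dy)\propto \exp\Big(-\frac{|x-ty|^2}{2(1-t)^2}\Big)\,p(dy).$$
Its mean and covariance determine the exact velocity and its Jacobian:
$$v_t(x)=\frac{\mathbb E_{\pi_{t,x}}Y-x}{1-t},\qquad \nabla v_t(x)=\frac{t\operatorname{Cov}_{\pi_{t,x}}(Y)}{(1-t)^3}-\frac{I}{1-t}.\tag{1}$$

**Queries and passes.** An algorithm receives a matrix $A$ and a measurement $b=Ay^*$, where $y^*\sim p$. It makes adaptive queries $(t,x)\in[0,1)\times\mathbb R^d$ and outputs an estimate $\hat y$. Its computation, memory and randomness are unrestricted. We allow two kinds of query.

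- A *sample query* returns a fresh exact draw from $\pi_{t,x}$. This is the endpoint of an ideal stochastic rollout from $(t,x)$.
- A *moment query* returns the mean and covariance of $\pi_{t,x}$, with errors of norm at most $e^{-m/200}$. As usual, upper bounds must hold for all admissible errors, and lower bounds may choose them.

A query is *early* if $t\le 1/m$ and *late* if $t\ge 1-1/m$. An algorithm makes **at most $K$ passes** if its query sequence can always be cut into $K$ consecutive segments, in none of which an early query comes after a late one. Thus only a return across almost the entire time interval counts as a new pass.

**OC-Flow.** We use Algorithm 1 of Wang et al. (2025) with the reward $-\frac12|Ay-b|^2$. Let $h=1/N$ and $t_i=ih$. Draw $x_0\sim N(0,I_d)$ once and set all controls $\theta_i=0$. With learning rate $\eta$ and weight decay $\beta$, one iteration is
$$\begin{aligned}
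x_{i+1}&=x_i+h\big(v_{t_i}(x_i)+\theta_i\big),\\
\mu_N&=A^\top(b-Ax_N),\qquad \mu_i=\big(I+h\nabla v_{t_i}(x_i)\big)^\top\mu_{i+1},\\
\theta_i&\leftarrow\beta\theta_i+\eta\mu_i\qquad(0\le i<N).
\end{aligned}\tag{2}$$
The output after $n$ iterations is the endpoint $x_N$ under the resulting controls. Computing it takes $n+1$ passes and $(n+1)N$ moment queries.

## 3 Forcing the Noise Schedule in Guided Flow Matching

### 3.1 Chained priors

Fix $k\le m$, a scale $S>0$, cell widths $0<\Delta_j\le S/4$ and amplitudes $\rho_j>0$, for $1\le j\le k$. Put $\varepsilon=e^{-m/20}$. The *address* of $a\in\mathbb R^m$ in block $j$ is
$$g_j(a)=\big(\lfloor a_l/\Delta_j\rfloor \bmod 2\big)_{l\le m}\in\{0,1\}^m .$$
Let $F_j:\{0,1\}^m\to\{\pm1\}^m$ be tables. The prior $p$ lives in dimension $d=2km$ and has $k$ independent blocks $(a_j,f_j)\in\mathbb R^m\times\mathbb R^m$. In each block $a_j\sim N(0,S^2I)$, and the block independently has one of two types:

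- with probability $1-\varepsilon$ it is *regular*, and $f_j=\rho_jF_j(g_j(a_j))$;
- with probability $\varepsilon$ it is a *decoy*, and $f_j$ is uniform on $\rho_j\{-1,0,1\}^m$.

The linear measurement of $y^*=(a_j^*,f_j^*)_{j\le k}$ is
$$b_1=a_1^*,\qquad b_j=a_j^*+\Lambda_jf_{j-1}^*,\qquad \Lambda_j=\frac{\Delta_j}{2\rho_{j-1}}\quad(2\le j\le k).\tag{3}$$
Each scalar measurement reads at most two coordinates, and no coordinate is read twice.

Our upper bounds hold for every choice of tables. In the lower bounds, the tables are independent and uniformly random, and the algorithm knows all other parameters. By averaging, each algorithm covered by a lower bound fails on some fixed prior.

### 3.2 Tables must be read in order

Knowing $a_j^*$ gives an address. The table entry at that address gives $f_j^*$, and then (3) gives $a_{j+1}^*$. The entry can be read only at noise levels in the window
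$$I_j=(\rho_j/2,\ \Delta_j).$$
Above the window, the posterior spreads over exponentially many addresses. Below it, the decoy outweighs the entry unless the query is already correlated with it.

The *depth* of a query sequence is the largest $D\le k$ for which some subsequence has noise levels in $I_1,\dots,I_D$, in that order.

**Proposition 1.** *The following hold for every choice of the parameters above.*

*(a) Suppose that $a_j^*$ is known and $4\rho_j\le\sigma\le\Delta_j/(6\sqrt{\log m})$. One sample query at level $\sigma$ returns $f_j^*$ with probability $1-O(m^{-3})$.*

*(b) Let an algorithm make at most $e^{m/50}$ sample queries, and let $D$ be their depth. With probability $1-e^{-\Omega(m)}$, its output satisfies, for all $j>D$,*
$$|\hat f_j-f_j^*|^2\ge \frac{m\rho_j^2}{3}\qquad\text{and, if } j<k,\qquad |\hat a_{j+1}-a_{j+1}^*|^2\ge\frac{m\Delta_{j+1}^2}{12}.$$

The windows can be placed anywhere, which gives the following result.

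**Theorem 2.** *For any $k\le m$ and any $\sigma_1,\dots,\sigma_k>0$, there is a chained inverse problem with these properties.*

*(a) With probability $1-O(m^{-2})$, the signal is recovered exactly by $k$ sample queries at levels $\sigma_1,\dots,\sigma_k$.*

*(b) An algorithm with at most $e^{m/50}$ sample queries has probability $e^{-\Omega(m)}$ of recovering the signal without visiting all the windows $(\sigma_j/8,\ 6\sigma_j\sqrt{\log m})$ in order.*

For example, a rapidly increasing sequence $(\sigma_j)$ forces the algorithm to move from low noise to high noise. By (a), a draw from $p(\cdot\mid b)$ equals $y^*$ with probability $1-O(m^{-2})$. Hence (b) also constrains posterior sampling in total variation.

## 4 Optimal Control and the Pass Hierarchy

We now alternate two scales:
$$S=m^{27},\qquad \Delta_j=\begin{cases}S/4,& j\text{ odd},\\ 1/m,& j\text{ even},\end{cases}\qquad \rho_j=\frac{\Delta_j^2}{m^{25}S},\qquad N=S^4.\tag{4}$$
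Odd windows then contain only early queries, and even windows only late ones. The exponents are not optimized. We measure error by
$$\operatorname{err}(\hat y)=\frac{|\hat y-y^*|^2}{kmS^2},$$
where the denominator is $(1+o(1))\,\mathbb E|y^*|^2$.

### 4.1 Convergence of OC-Flow on chained priors

OC-Flow uses one learning rate for all coordinates and times, and it is not told where the windows are. It nevertheless follows the chain. Define
$$r_t^2=(1-t)^2+t^2S^2,\quad R_0=1,\quad R_{i+1}=\Big(1+h\frac{\dot r_{t_i}}{r_{t_i}}\Big)R_i,\quad \Gamma=\sum_{i<N}\frac{hR_N^2}{R_iR_{i+1}}.$$
We will see that $\Gamma=(1+o(1))\pi S/2$. The effective step size is $\kappa=\eta\Gamma$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Assume (4), $\kappa\in[1/m,1]$ and $\beta\in[1-m^{-C},1]$. Allow arbitrary errors of norm at most $m^{-C}$ in $b$ and in every posterior mean and covariance. Put $T=1$ if $\kappa=1$, and $T=\lceil 37\kappa^{-1}\log m\rceil$ otherwise. With probability $1-O(m^{-2})$ over $y^*$ and $x_0$, the output of OC-Flow after $n$ iterations has $\operatorname{err}\le m^{-15}$ for all $kT\le n\le m^3$.*

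The proof shows that, with high probability, the iterates avoid the thin layers around cell boundaries. There the endpoint responds almost linearly to the controls, and (2) tracks a triangular iteration that fixes one block after another. The proof does not use the convergence theorems of Wang et al., and it does not assert that the reward increases at every step.

### 4.2 The separation

**Theorem 4 (main result).** *Let $K\ge1$ and $m\ge 4K+1$, and assume (4). Call an algorithm $K$-limited if it makes at most $K$ passes and at most $e^{m/400}$ queries, of either kind.*

*(a) Let $k=4K+1$. After $4K+1$ iterations, OC-Flow with $\kappa=1$ and $\beta$ as in Theorem 3 has $\operatorname{err}\le m^{-15}$ with probability $1-O(m^{-2})$. It uses $m^{O(1)}$ moment queries. Every $K$-limited algorithm has $\operatorname{err}\ge10^{-3}$ with probability $1-e^{-\Omega(m)}$.*

*(b) Let $k=2K+3$. An algorithm with $K+1$ passes and $2K+2$ sample queries has $\operatorname{err}\le m^{-50}$ with probability $1-O(m^{-2})$. Every $K$-limited algorithm has $\operatorname{err}\ge 1/(192k)$ with probability $1-e^{-\Omega(m)}$.*

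*In both cases $v_t$ is globally $m^{O(1)}$-Lipschitz for all $t\le 1-1/N$.*

### 4.3 Connection to other guidance approaches

Table 1 specializes Theorem 4(a) to $K=1$, so that $d=10m$. Parallel trajectories count as one pass because their queries can be interleaved.

| Method | Passes | Queries | Relative error |
|---|---|---|---|
| DPS, ΠGDM, annealed Langevin | 1 | up to $e^{m/400}$ | $\ge10^{-3}$ |
| Sequential Monte Carlo, best-of-$n$ | 1 | up to $e^{m/400}$ | $\ge10^{-3}$ |
| Annealed plug-and-play with exact denoising draws (Xu and Chi, 2024) | 1 | up to $e^{m/400}$ | $\ge10^{-3}$ |
| OC-Flow, five iterations | 6 | $m^{O(1)}$ | $\le m^{-15}$ |

*Table 1: High-probability guarantees on the same inverse problem.*

Methods that adaptively launch *deterministic* rollouts make many passes, so the lower bound does not apply to them. In fact, $k$ evaluations of the unguided Euler map $x_0\mapsto x_N$ recover $y^*$ (Appendix A.3). On these problems, deterministic rollouts from $t=0$ are therefore exponentially more useful than the endpoints of stochastic rollouts along any annealing schedule.

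### 4.4 When one pass is enough

**Proposition 5.** *Let $p$ have finite second moment, let $t_*\in[1/2,1)$, and suppose that $v_s$ is $L$-Lipschitz for all $s\le t_*$. For each $0<t<t_*$ and $x$, there is a law $\Pi$ such that*
$$\pi_{t,x}=\int\pi_{t_*,x'}\,\Pi(dx').$$
*It can be sampled within total variation $\tau$ using only evaluations of $v_{t_*}$. Their number is polynomial in*
$$d,\quad e^L,\quad |x|,\quad |v_{t_*}(0)|,\quad 1/\tau,\quad 1/(t_*-t),\quad 1/(1-t_*).$$
*Polynomially many evaluations of $v_{t_*}$ and $\nabla v_{t_*}$ also give the mean and covariance of $\pi_{t,x}$ within $\tau$, with probability $1-\tau$.*

Consider algorithms that use a polynomial time grid, polynomially bounded queries and inverse-polynomial accuracy. For them, extra passes save at most a factor $e^{O(L)}\operatorname{poly}(d)$, provided $|v_{t_*}(0)|$ is polynomial. Theorem 4 shows that a saving of $\exp(L^{\Omega(1)})$ does occur.

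## 5 Conclusions and Discussion

The number of passes is a computational resource for guidance, and subexponentially many extra queries cannot in general replace it. On chained priors, OC-Flow uses this resource optimally up to a constant factor.

These are worst-case results for black-box access. The priors are synthetic, the polynomial exponents are large, and we make no empirical claim about images or molecules. It remains open to prove an analogue on products of SO(3), and to close the gap between $e^{O(L)}$ and $\exp(L^{\Omega(1)})$.

## Appendix A Proofs and Theorems

The denoising posterior of a chained prior is a product over blocks. When treating one block, we drop $j$ and write $x=(x^a,x^f)$. Put
$$\bar a=\frac{tS^2x^a}{r_t^2},\qquad \varsigma=\frac{S(1-t)}{r_t}=\frac{S\sigma}{\sqrt{S^2+\sigma^2}},\qquad \ell(f)=\exp\Big(-\frac{|x^f-tf|^2}{2(1-t)^2}\Big).$$
Completing the square describes the block posterior. Draw $a\sim N(\bar a,\varsigma^2I)$, draw the type and $f$ given $a$ as in the prior, and reweight the joint law by $\ell(f)$.

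### A.1 Proof for Proposition 1

**Part (a).** Choose $x^f=0$, and choose $x^a$ so that $\bar a$ is the center of the grid cell containing $a^*$. All regular values of $f$ have the same likelihood $e^{-m\rho^2/(2\sigma^2)}\ge e^{-m/32}$, and decoy values have likelihood at most $1$. The posterior probability of a decoy is therefore $O(\varepsilon e^{m/32})=e^{-\Omega(m)}$.

Given the regular type, $a\sim N(\bar a,\varsigma^2I)$ with $\varsigma\le\sigma$. It leaves the cell with probability at most $2me^{-\Delta^2/(8\sigma^2)}\le2m^{-7/2}$. Finally, the signal block is regular with probability $1-\varepsilon$. This proves (a).

**Part (b), Step 1: one entry has little influence.** Fix a query and a block. Let $\nu(g)$ be the probability that $N(\bar a,\varsigma^2I)$ has address $g$. For $w\in\{\pm1\}^m$, let
$$J(w)=\frac{\ell(\rho w)}{3^{-m}\sum_{e\in\{-1,0,1\}^m}\ell(\rho e)}.$$
Let $E_g$ be the event that the block is regular and has address $g$. The decoy part gives a lower bound on the normalizing constant. So if $F(g)=w$, the posterior mass of $E_g$ is at most
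$$M(g,w)=\min\{1,\ \nu(g)J(w)/\varepsilon\}.$$
Write $\bar{\mathbb E}$ for averages over uniform $g$ or $w$. We claim that
$$\bar{\mathbb E}_{g,w}M^2\le\varepsilon^{-1/2}(4/5)^{m/2},\qquad \max_g\bar{\mathbb E}_wM^2\le\varepsilon^{-1/2}(4/5)^{m/2}\ \text{ if }\sigma\notin I.\tag{5}$$

We use $M^2\le\sqrt{\nu J/\varepsilon}$. We have $J(w)=\prod_l3P_l(w_l)$, where $P_l$ is a probability vector on $\{-1,0,1\}$ satisfying
$$P_l(1)P_l(-1)=e^{-\rho^2/\sigma^2}P_l(0)^2.$$
Hence $\bar{\mathbb E}J\le(3/2)^m$. Since $\bar{\mathbb E}\nu=2^{-m}$, Jensen's inequality gives the first bound in (5).

If $\sigma\le\rho/2$, then $2\sqrt{P_l(1)P_l(-1)}\le P_l(0)$, so $\sqrt{P_l(1)}+\sqrt{P_l(-1)}\le1$. Thus $\bar{\mathbb E}\sqrt J\le(3/4)^{m/2}$, which suffices because $\nu\le1$.

If $\sigma\ge\Delta$, then $\varsigma^2\ge16\Delta^2/17$. The Fourier series of the square wave gives, for $a_l\sim N(\bar a_l,\varsigma^2)$,
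$$\big|\mathbb E(-1)^{\lfloor a_l/\Delta\rfloor}\big|\le\frac4\pi\sum_{n\ge1\text{ odd}}\frac{e^{-8\pi^2n^2/17}}{n}<\frac1{15}.$$
Therefore $\nu(g)\le(8/15)^m$. As $\frac8{15}\cdot\frac32=\frac45$, this proves (5).

**Step 2: what the measurement reveals.** At a cost of $k\varepsilon$ in probability, assume that all signal blocks are regular. We can then generate the instance as follows. Draw independent Gaussians $a_j^*$, uniform sign vectors $W_j$ and uniform tables $F_j^0$. Put $g_j^*=g_j(a_j^*)$. Obtain $F_j$ from $F_j^0$ by overwriting its entry at $g_j^*$ with $W_j$, and set $f_j^*=\rho_jW_j$.

For $j\ge2$ we have $a_j^*=b_j-\Delta_jW_{j-1}/2$. The two candidates for each coordinate differ by $\Delta_j$. So, given $b$, the map $W_{j-1}\mapsto g_j^*$ is a bijection.

Let $\mathcal G_c$ be generated by $b$, all tables $F_j^0$, the vectors $W_1,\dots,W_c$, and the random seeds of the algorithm and of the oracle defined in Step 3. Given $\mathcal G_c$, the vectors $W_j$ with $j>c$ are independent. The vector $W_k$ is uniform. For $j<k$, Bayes' rule gives the density of $W_j$ relative to the uniform law:
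$$H_j(w)=\prod_l\Big(1+w_l\tanh\frac{\Delta_{j+1}b_{j+1,l}}{2S^2}\Big).$$
The variables $\bar{\mathbb E}H_j^2$ are independent, and
$$\mathbb E\,\bar{\mathbb E}H_j^2\le\Big(1+\frac{\Delta_{j+1}^2(S^2+\Delta_{j+1}^2/4)}{4S^4}\Big)^m\le e^{m/63}.$$
Let $G\ge0$ be a $\mathcal G_c$-measurable random function of one or two of the vectors $W_j$ with $j>c$. Cauchy–Schwarz gives
$$\bar{\mathbb E}G^2\le s\ \text{ almost surely}\quad\Longrightarrow\quad \mathbb E\,G\le e^{m/63}\sqrt s.\tag{6}$$

**Step 3: a gated oracle.** Let $D_i$ be the depth of the first $i$ queries. It increases by one exactly when query $i$ has its level in $I_{D_{i-1}+1}$. The gated oracle answers block $j$ of query $i$ in one of three ways.

1. If $j\le D_i$, it samples the true posterior.
2. If $j=D_{i-1}+1>D_i$, it samples the posterior conditioned on the complement of $E_{g_j^*}$. This law is the same for $F_j$ and $F_j^0$.
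3. If $j\ge D_{i-1}+2$, it samples the posterior for the table $F_j^0$.

Given $b$ and the tables $F^0$, this answer uses only $W_1,\dots,W_{D_i}$. By induction on $i$, the event $\{D_i\le c\}$ in the gated run belongs to $\mathcal G_c$. On this event, the first $i$ answers and the algorithm's next action are $\mathcal G_c$-measurable.

We now bound the expected total variation distance between true and gated answers along the gated run.

In case 2, the distance is at most $M(g_j^*,W_j)$. The occurrence of this case, the query and $g_j^*$ are $\mathcal G_{j-1}$-measurable, and the level lies outside $I_j$. By (5) and (6), the expected contribution is at most
$$e^{m/63}\varepsilon^{-1/4}(4/5)^{m/4}\le e^{-m/40}.$$

In case 3, the two posteriors agree conditionally on the complement of $E_{g_j^*}$. Their distance is at most the sum of the masses that they give this event. The occurrence of this case and the query are $\mathcal G_{j-2}$-measurable. Uniform $(W_{j-1},W_j)$ gives uniform $(g_j^*,W_j)$, so (5) and (6) bound the expected mass under $F_j$ by $e^{-m/40}$. Under $F_j^0$, the masses of the events $E_g$ sum to at most one, so their mean square over $g$ is at most $2^{-m}$. By (6), this contribution is also at most $e^{-m/40}$.

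Couple the answers optimally until they first differ. The true and gated runs then coincide except with probability $2ke^{m/50}e^{-m/40}=e^{-\Omega(m)}$.

**Step 4: the output.** On $\{D<j\}$, the gated output is $\mathcal G_{j-1}$-measurable. Consider the guesses $\operatorname{sign}(\hat f_j)$ and, for $j<k$, $\operatorname{sign}(b_{j+1}-\hat a_{j+1})$ for $W_j$, with ties broken arbitrarily.

By Hoeffding's inequality, a uniform sign vector is within Hamming distance $m/3$ of a fixed guess with probability at most $e^{-m/18}$. By (6), the probability that $D<j$ and a given guess is this close to $W_j$ is at most $e^{m/63-m/36}$. Each wrong sign contributes squared error at least $\rho_j^2$ for the first guess and $\Delta_{j+1}^2/4$ for the second. A union bound over $j$ proves (b). ∎

### A.2 Proof for Theorem 2

Take $\rho_j=\sigma_j/4$, $\Delta_j=6\sigma_j\sqrt{\log m}$ and $S=4\max_j\Delta_j$. Start from $a_1^*=b_1$, and alternate Proposition 1(a) with (3). The total failure probability is $O(km^{-3})$, which proves (a). Proposition 1(b) shows that $D<k$ implies $\hat f_k\ne f_k^*$, except with probability $e^{-\Omega(m)}$. This proves (b). ∎

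### A.3 Proof for Theorem 3

Call a quantity *negligible*, written $\mathrm{negl}$, if its norm is at most $m^{C'-C}$ for an absolute $C'$ that does not depend on $C$. This includes the allowed errors and all exponentially small terms, also after multiplication by any fixed polynomial factor below. We choose $C$ last.

Since $r_t^2\ge1/2$, the function $\dot r/r$ is $O(S)$ and has derivative $O(S^2)$. Taking logarithms in the definition of $R_i$ gives
$$R_i,\ R_{i+1}=(1+O(S^{-2}))\,r_t\qquad(t_i\le t\le t_{i+1}).$$
Put $u=t/(1-t)$ and $u_i=u(t_i)$. Then $dt/r_t^2=du/(1+u^2S^2)$, so
$$\Gamma=(1+o(1))\frac{\pi S}2,\qquad \sum_{l\ge i}\frac{h}{R_lR_{l+1}}=O\Big(\frac1{u_iS^2}\Big).\tag{7}$$

For one block, put
$$U=m^{12}/\Delta,\qquad \delta=U\rho m=m^{-12}\Delta/S,\qquad Z=R_N\Big(x_0^a+\sum_{i<N}\frac{h\theta_i^a}{R_{i+1}}\Big).$$
Thus $Z$ is the endpoint that the controls would produce under the prior $N(0,S^2I)$. For $\varphi\in\rho\{\pm1\}^m$, define
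$$B(\omega,\varphi)=3^{-m}\sum_{f\in\rho\{-1,0,1\}^m}e^{\langle\omega,n_f\rangle^2/2},$$
where $n_f=(f-\varphi)/|f-\varphi|$ and $n_\varphi=0$.

**Lemma 6.** *Let $|z|\le3S\sqrt m$, with every coordinate of $z$ at distance at least $m^{-7}\Delta$ from $\Delta\mathbb Z$. Put $\varphi=\rho F(g(z))$. Suppose that $|x_0^f|\le2\sqrt m$, $B(x_0^f,\varphi)\le m^7$, and*
$$|Z-z|\le m^{-8}\Delta,\qquad \max_iR_i|\theta_i^a|\le m^4S,\qquad \sum_{i\le N-2}\frac{h|\theta_i^f|}{1-t_{i+1}}\le\frac1{2m}.\tag{8}$$
*Then*
$$x_N^a=Z+O(\delta S),\qquad x_N^f=\varphi+h\theta^f_{N-1}+\mathrm{negl}.\tag{9}$$
*If $|\mu_N|\le m^{O(1)}$, then for all $i<N$,*
$$R_i\mu_i^a=R_N\mu_N^a+O(\delta S|\mu_N^a|)+\mathrm{negl},\qquad (1-t_i)|\mu_i^f|=\mathbf 1_{u_i\le U}\,O\Big(\frac{\delta|\mu_N^a|}U\Big)+\mathrm{negl}.\tag{10}$$

**Proof.** Use the coordinates $\alpha_i=x_i^a/R_i$ and $\omega_i=(x_i^f-t_i\varphi)/(1-t_i)$. Under the posterior at step $i$, write $\xi=(a-\bar a)/\varsigma$ and $\zeta=f-\varphi$. Then $|\zeta|\le2\rho\sqrt m$, and up to a constant factor
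$$\ell=\exp\big(u_i\langle\omega_i,\zeta\rangle-u_i^2|\zeta|^2/2\big).$$
Put $\gamma_i=hS/(r_{t_i}R_{i+1})$. For $i\le N-2$, put $s_i=u_{i+1}-u_i=h/((1-t_i)(1-t_{i+1}))$. Up to negligible errors, (1) and (2) become
$$\alpha_{i+1}=\alpha_i+\gamma_i\mathbb E\xi+\frac{h\theta_i^a}{R_{i+1}},\qquad \omega_{i+1}=\omega_i+s_i\mathbb E\zeta+\frac{h\theta_i^f}{1-t_{i+1}}.\tag{11}$$
At the last step, the second equation is replaced by $x_N^f=\varphi+\mathbb E\zeta+h\theta_{N-1}^f$.

For $u_i\le U$ we have $s_i\le1/S\le U$ and $\gamma_i\le2Ss_i/(1+u_i^2S^2)$. In particular $\gamma_iu_i\le s_i$, $\gamma_iu_i^2S\le2s_i$ and $\gamma_iu_i\le4s_i/(1+u_iS)$. Consequently
$$\sum_{u_i\le U}s_i\le2U,\qquad \sum_{u_i\le U}\gamma_iu_i=O\Big(\frac{\log m}S\Big).\tag{12}$$

*The posterior for $u_i\le U$.* Suppose that $|\omega_i-x_0^f|\le1/m$. Then $\ell=1+O(u_i\rho m)$ uniformly. Before reweighting, $\xi$ is standard Gaussian. Testing against unit vectors gives
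$$|\mathbb E\xi|+\|\operatorname{Cov}\xi-I\|=O(u_i\rho m),\quad |\mathbb E\zeta|+\|\operatorname{Cov}(\xi,\zeta)\|=O(\rho\sqrt m),\quad \|\operatorname{Cov}\zeta\|=O(\rho^2m).\tag{13}$$

*The posterior for $u_i>U$.* Suppose that $|\omega_i-x_0^f|\le1/m$ and $|\bar a-z|\le m^{-7}\Delta/2$. Maximizing over $u$ gives $\ell\le e^{\langle\omega_i,n_f\rangle^2/2}\le e^{5m}$. Split the unnormalized posterior into three parts.

- On the regular part inside the cell of $z$, we have $\zeta=0$ and $\ell=1$.
- On the regular part outside this cell, $|\xi|\ge m^5/2$, because $\varsigma\le1/U$. Its mass and second moments are exponentially small, even after multiplication by $e^{5m}$.
- The decoy part has mass at most $\varepsilon B(\omega_i,\varphi)\le3m^7\varepsilon$, and $\xi$ is standard Gaussian on it.

Hence
$$\mathbb E\xi,\quad\mathbb E\zeta,\quad\operatorname{Cov}\xi-I,\quad\operatorname{Cov}(\xi,\zeta),\quad\operatorname{Cov}\zeta\quad\text{are negligible.}\tag{14}$$

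*The forward solve.* We verify the suppositions above by induction on $i$. By (12), (13) and (14) at earlier steps, the terms $\gamma_l\mathbb E\xi$ and $s_l\mathbb E\zeta$ with $l<i$ sum to $O(\delta)$. Together with (8) and (11), this gives $|\omega_i-x_0^f|\le1/m$.

If $u_i>U$, then (7) and (8) show that the controls with $l\ge i$ contribute $O(m^4/U)=O(m^{-8}\Delta)$ to $Z$. Thus $R_N\alpha_i=z+O(m^{-8}\Delta)$, and
$$\bar a=\frac{t_iS^2R_i}{r_{t_i}^2}\alpha_i=\big(1+O(S^{-2}+(US)^{-2})\big)R_N\alpha_i=z+O(m^{-8}\Delta).$$
This closes the induction. Summing (11) and using the last step gives (9).

*The co-state solve.* Put $V_i=\big(R_i\mu_i^a/(US),\ (1-t_i)\mu_i^f\big)$, so that $V_N=(R_N\mu_N^a/(US),0)$. By (1) and (14), the Jacobian of the last step is $\operatorname{diag}((R_N/R_{N-1})I,\,0)+\mathrm{negl}$. Hence $V_{N-1}=V_N+\mathrm{negl}$.

For $i\le N-2$, substituting (1) into (2) gives $V_i=(I+\mathcal E_i)V_{i+1}$. With $c_i=R_i/r_{t_i}=1+o(1)$,
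$$\mathcal E_i=\begin{pmatrix}c_i\gamma_iu_iS\,(\operatorname{Cov}\xi-I)&c_is_i(u_i/U)\operatorname{Cov}(\xi,\zeta)\\ \gamma_iu_iUS\operatorname{Cov}(\zeta,\xi)&s_iu_i\operatorname{Cov}\zeta\end{pmatrix}+\mathrm{negl}.$$
For $u_i>U$, these matrices are negligible by (14), so $V_i=V_N+\mathrm{negl}$.

For $u_i\le U$, (13) bounds the lower-left block by $O(\gamma_iu_iUS\rho\sqrt m)$ and the other three by $O(s_i\rho m)$. By (12),
$$\sum_i\|\mathcal E_i\|=O(U\rho\sqrt m\log m+U\rho m)=O(\delta).$$
Therefore $|V_i-V_N|=O(\delta|V_N|)+\mathrm{negl}$. Since $|V_N|=O(|\mu_N^a|/U)$, this gives (10). ∎

**An ideal iteration.** Set $\Lambda_1=0$, and omit terms that it multiplies. Define $z_j^0=R_Nx_{0,j}^a$ and
$$\varphi_j^n=\rho_jF_j(g_j(z_j^n)),\qquad z_j^{n+1}=(1-\kappa)z_j^n+\kappa\big(a_j^*+\Lambda_j(f_{j-1}^*-\varphi_{j-1}^n)\big).\tag{15}$$
Then
$$z_j^n=(1-\kappa)^nR_Nx_{0,j}^a+\big(1-(1-\kappa)^n\big)a_j^*+e_j^n,$$
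where $e_j^n$ depends only on blocks before $j$ and $|e_j^n|_\infty\le\Delta_j$. With probability $1-O(m^{-2})$, the following hold for all $j\le k$ and $n\le m^3$.

1. All signal blocks are regular, and $|x_{0,j}^a|$, $|x_{0,j}^f|$ and $|a_j^*|/S$ are at most $2\sqrt m$. In particular $|z_j^n|\le3S\sqrt m$.
2. Every coordinate of $a_j^*$ and of $z_j^n$ is at distance at least $m^{-7}\Delta_j$ from $\Delta_j\mathbb Z$.
3. $B(x_{0,j}^f,\varphi_j^n)\le m^7$.

Item 1 fails with exponentially small probability.

For item 2, condition on the earlier blocks. Each coordinate is then Gaussian with standard deviation at least $S/2$. Its density $\psi$ satisfies $\sum_{q\in\mathbb Z}\psi(s+q\Delta_j)\le1/\Delta_j+\max\psi\le2/\Delta_j$ for every $s$. So each of the $O(m^5)$ conditions fails with probability at most $4m^{-7}$.

For item 3, $\varphi_j^n$ is independent of $x_{0,j}^f$. A one-dimensional Gaussian integral for each $n_f$ gives
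$$\mathbb E\big[B(x_{0,j}^f,\varphi_j^n);\ |x_{0,j}^f|\le2\sqrt m\big]\le2\sqrt m.$$
Apply Markov's inequality to the $O(m^4)$ pairs $(j,n)$. From now on we assume items 1–3.

We claim that $|z_j^n-a_j^*|<m^{-7}\Delta_j$ and $\varphi_j^n=f_j^*$ whenever $jT\le n\le m^3$. Suppose that $j=1$ or that the claim holds for $j-1$. From iteration $(j-1)T$ onward, (15) multiplies $z_j^n-a_j^*$ by $1-\kappa$ at each step. Since $5S\sqrt m\,(1-\kappa)^T<m^{-8}\le m^{-7}\Delta_j$, the first assertion follows. By item 2, $z_j^n$ and $a_j^*$ then lie in the same cell, which gives the second.

**OC-Flow tracks the ideal iteration.** We prove by induction that after $n\le m^3$ iterations, in every block, $\theta_{N-1}^f$ is negligible and
$$|Z_j^n-z_j^n|=O(n\delta_jS\sqrt m),\quad \max_iR_i|\theta_i^a|=O(nS\sqrt m),\quad \sum_{i\le N-2}\frac{h|\theta_i^f|}{1-t_{i+1}}=O(n\delta_j\sqrt m).\tag{16}$$
All these quantities vanish for $n=0$. For large $m$, (16) implies (8). So Lemma 6 applies with $z=z_j^n$, and its constants do not depend on those in (16). By (3) and (9),
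$$\mu_{N,j}^a=a_j^*+\Lambda_j(f_{j-1}^*-\varphi_{j-1}^n)-Z_j^n+O(\delta_jS).$$
In particular $|\mu_{N,j}^a|=O(S\sqrt m)$. Also $\mu_{N,j}^f=\Lambda_{j+1}\mu_{N,j+1}^a$ for $j<k$, and $\mu^f_{N,k}=0$. Hence $|\mu_N|\le m^{O(1)}$.

Substituting (10) into the control update and using $\kappa=\eta\Gamma$, we obtain
$$Z_j^{n+1}=Z_j^n+\kappa\mu_{N,j}^a+O(\delta_jS\sqrt m).$$
Here the effect of $1-\beta$ is negligible. Subtracting (15) gives
$$Z_j^{n+1}-z_j^{n+1}=(1-\kappa)(Z_j^n-z_j^n)+O(\delta_jS\sqrt m).$$
Since $\eta=O(1/S)$, (10) and (12) show that the other two quantities in (16) grow by at most $O(S\sqrt m)$ and $O(\delta_j\sqrt m)$. The control $\theta_{N-1}^f$ grows by a negligible amount, bounded uniformly in $n$. This completes the induction.

For $n\ge kT$, each output block is therefore within $2m^{-7}\Delta_j\le m^{-7}S$ of the corresponding signal block. Hence $\operatorname{err}\le m^{-15}$. ∎

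**Deterministic rollouts.** To justify the claim in Section 4.3, suppose that $a_j^*$ is known. Take $\theta=0$, $x_{0,j}^a=a_j^*/R_N$ and a fresh standard Gaussian $x_{0,j}^f$. The estimates for items 1–3 show that, with probability $1-O(m^{-2})$, Lemma 6 applies with $z=a_j^*$ for every $j$. Rounding $x_{N,j}^f$ gives $f_j^*$, and (3) gives $a_{j+1}^*$.

### A.4 Proof for Theorem 4

**Uniform moments.** Under any block posterior, condition on the type, the address and $f$. Each $a_l$ is then a $N(\bar a_l,\varsigma^2)$ variable conditioned on a $2\Delta$-periodic set. Translating that set by $2n\Delta$ toward $\bar a_l$ and comparing densities gives
$$\mathbb P\big(2n\Delta\le|a_l-\bar a_l|<2(n+1)\Delta\big)\le e^{-2n^2\Delta^2/\varsigma^2}\le e^{-2n^2\Delta^2/S^2}.$$
Also $|f|\le\rho\sqrt m$. So the central fourth moments of $\pi_{t,x}$ are $m^{O(1)}$, uniformly in $(t,x)$. With (1), this proves the Lipschitz assertion.

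**Reduction to sample queries.** Answer each moment query by the empirical mean and covariance of $\lceil e^{3m/200}\rceil$ sample queries at the same point. By Chebyshev's inequality, an answer misses the tolerance $e^{-m/200}$ with probability at most $m^{O(1)}e^{-m/200}$. Over $e^{m/400}$ queries, the probability of any miss is $e^{-\Omega(m)}$.

Replacing each miss by the exact value defines an admissible moment oracle, which agrees with the simulation except with that probability. The simulation makes at most $e^{m/50}$ sample queries and the same number of passes. Thus Proposition 1(b) applies.

**Lower bounds.** An odd window has $\sigma>m^2/32\ge m$, so its queries are early. An even window has $\sigma<1/m$, so its queries are late. Any three consecutive windows contain an even one followed by an odd one. Hence one pass accounts for at most two windows, and $D\le2K$.

Apply Proposition 1(b) to the even indices $j$ with $2K<j<k$. With probability $1-e^{-\Omega(m)}$, each contributes squared error at least $m(S/4)^2/12=mS^2/192$. For $k=4K+1$ there are $K$ such indices, so
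$$\operatorname{err}\ge\frac{K}{192(4K+1)}\ge\frac1{960}.$$
For $k=2K+3$ there is one, so $\operatorname{err}\ge1/(192k)$.

**Upper bounds.** The upper bound in (a) is Theorem 3 with $T=1$. For (b), apply Proposition 1(a) at the levels $\sigma=\Delta_j/m$ for $j=1,\dots,2K+2$. These queries alternate between early and late, so they form $K+1$ passes. With probability $1-O(m^{-2})$, they and (3) determine all of $y^*$ except $f_k^*$. Setting $\hat f_k=0$ gives $\operatorname{err}\le\rho_k^2/S^2\le m^{-50}$. ∎

### A.5 Proof for Proposition 5

Realize the marginals of $X_s$ by the Markov process $X_s=s(Y+\mathsf B_{\sigma(s)^2})$, where $\mathsf B$ is a Brownian motion independent of $Y$. Let $\Pi$ be the law of $X_{t_*}$ given $X_t=x$. The mixture formula follows from the Markov property.

Given $X_{t_*}=x'$, the variable $X_t$ is Gaussian with mean $(t/t_*)x'$ and covariance $\chi I$, where
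$$\chi=(1-t)^2-t^2(1-t_*)^2/t_*^2\ge(t_*-t)^2.$$
Bayes' rule and Tweedie's formula give
$$\nabla\log\Pi(x')=\frac{t_*v_{t_*}(x')-x'}{1-t_*}+\frac{t}{t_*\chi}\Big(x-\frac t{t_*}x'\Big).$$
This score is computable from $v_{t_*}$, and its Lipschitz constant $L'$ is polynomial in the listed parameters.

Next we prove a log-Sobolev inequality for $\Pi$. The idea of using a Lipschitz image of Gaussian noise is standard; see Mikulincer and Shenfeld (2024). Time reversal of the heat flow gives
$$dX_s=\big(2v_s(X_s)-X_s/s\big)\,ds+\sqrt{2(1-s)/s}\;d\mathsf B'_s .$$
A short Euler step of length $h'$ has state Jacobian of norm at most $1+h'(2L-1/s)$. By Cauchy–Schwarz, the Euler endpoint started from $(t,x)$ is a Lipschitz function of the standardized Gaussian increments. As $h'\to0$, its squared Lipschitz constant is asymptotically at most
$$\int_t^{t_*}\frac{2(1-s)}s\,e^{4L}\frac{s^2}{t_*^2}\,ds\le 2e^{4L}=:C_0.$$
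The Gaussian log-Sobolev inequality passes to Lipschitz images and weak limits. Hence
$$\mathrm{KL}(q\|\Pi)\le\frac{C_0}2\,\mathbb E_q|\nabla\log(q/\Pi)|^2.$$
In particular, $q_0=N(0,I)$ has polynomially bounded divergence from $\Pi$.

Under this inequality, Theorem 1 of Vempala and Wibisono (2019) states that the unadjusted Langevin algorithm with step $\lambda\le1/(4C_0L'^2)$ satisfies
$$\mathrm{KL}(q_n\|\Pi)\le e^{-n\lambda/C_0}\,\mathrm{KL}(q_0\|\Pi)+8\lambda dL'^2C_0 .$$
By Pinsker's inequality, polynomially many steps give total variation at most $\tau$.

Finally, by (1), the mean of $\pi_{t_*,x'}$ is $(1+L)$-Lipschitz in $x'$, and its covariance has norm at most $2(1+L)$. The log-Sobolev inequality gives polynomial central fourth moments for this mean under $\Pi$. The laws of total expectation and total covariance, with Chebyshev's inequality, now give the required estimates from polynomially many exact draws from $\Pi$. Run independent Langevin chains accurately enough that all of them can be coupled with these draws except with probability $\tau/2$. ∎
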